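# On the price of modes and labels in graph-based Bayesian learning: consistency without a uniform spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the eigenvectors retained in a graph prior cost the preconditioned Crank–Nicolson (pCN) sampler. For regression we give a closed formula for the spectral gap, accurate up to factors polynomial in its logarithm and in the step size. With noisy labels, every observed mode costs a constant factor, however small its prior variance. Graph posteriors can therefore converge to a continuum limit while the gap decays exponentially in the number $r$ of observed modes, and the best step size then gives a gap of order exactly $(\log r)/r$. The main tool is a sharp, dimension-free bound for the chain of accepted moves. It holds for every convex potential and involves only the step size and the mean acceptance rate.

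## 1 Introduction

This paper examines the link between statistical consistency and algorithmic scalability in graph-based semi-supervised learning. García Trillos, Kaplan, Samakhoana and Sanz-Alonso (2020), henceforth GKSS, build a Gaussian prior from the first $k$ eigenvectors of a graph Laplacian on $n$ inputs, $p$ of which are labeled. For fixed $p$ and growing $n$ they prove two things:

i) The graph posteriors converge to a continuum posterior.

ii) Under the same scalings, graph pCN has a uniform spectral gap.

Neither conclusion depends on the choice of $k$ within its admissible range. This seems natural, since high modes have negligible prior variance and pCN is designed to be insensitive to such modes. We show that the insensitivity lasts only as long as the labels are too few to resolve those modes.

### 1.1 Problem Description

Can a mode that is irrelevant to the posterior be expensive for the sampler? GKSS note that the gap may collapse as $p$ grows, and attribute this to the posterior moving away from the prior. To isolate our question from that effect, we also study many noisy labels whose total information stays bounded. The posteriors then converge, and their densities with respect to the priors stay bounded in $L^2$.

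The gap collapses nevertheless. Its decay is governed by the *algebraic rank* $r\le\min(k,p)$ of the map from retained modes to labels, even though the effective dimension is bounded. The obstruction is a state that has partly fitted the label noise. The pCN proposal shrinks it towards zero, which worsens the fit in $r$ directions at once, and is almost always rejected.

### 1.2 Literature

#### 1.2.1 Graph-Based Bayesian Learning

Bertozzi et al. (2018) brought pCN (Beskos et al., 2008) to graphs. Continuum limits were studied by García Trillos and Sanz-Alonso (2018) and by GKSS, and posterior contraction with growing $p$ by Sanz-Alonso and Yang (2022). Agapiou et al. (2017) showed that an effective dimension controls importance sampling for linear Gaussian problems.

#### 1.2.2 Spectral Gaps for pCN

Hairer et al. (2014) and Kim and Rao (2026) give sufficient conditions for a gap that is uniform over the truncations of a fixed problem. The closest quantitative work is Andrieu et al. (2024). They treat smooth convex potentials minimized at the prior mean, a hypothesis that excludes the effect found here. If $\beta$ is the step size and $a_*$ the worst-case acceptance probability, their coupling argument gives a lower bound of order $\beta^2a_*^4$. Theorem 1 replaces the fourth power by the first, up to a logarithm of the *mean* acceptance rate.

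Obstructions to mixing caused by rejections are classical (Roberts and Tweedie, 1996; Brown and Jones, 2022). Wang et al. (2026) bound the pCN gap from above using directions that the data inform strongly, whereas the costly directions here are barely informed. For $\beta=1$ the exact gap is known (Liu, 1996; Mengersen and Tweedie, 1996).

#### 1.2.3 Chains of Accepted Moves

We borrow the idea of discarding rejections from the speedy walk of Kannan et al. (1997), which Cousins and Vempala (2018) used for Gaussians restricted to convex bodies. Douc and Robert (2011) and Deligiannidis and Lee (2018) relate the accepted moves of Metropolis chains to asymptotic variances. The preprint arXiv:2612.42881 uses the same kernel for random walk Metropolis, with constants involving the worst-case acceptance probability. Our bound for this kernel remains positive when $a_*=0$.

### 1.3 Paper Organization and Main Contributions

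Sections 2 and 3 describe the model and the sampler, and Section 4 states the results. Theorem 1 bounds the gap of the accepted moves. Theorem 2 gives the formula for regression, and Corollary 3 a necessary and sufficient condition for a uniform gap. Theorem 4 separates consistency from uniformity of the gap, and Theorem 5 treats classification. The proofs are in the appendices.

## 2 Setting

Let $\mathcal M$ be a compact connected smooth submanifold of Euclidean space, without boundary and of dimension $m\ge2$. Let $\gamma$ be its uniform probability measure and $(\lambda_i,\psi_i)$ the eigenpairs of $-\Delta_{\mathcal M}$. Let $\mathcal M_n\subset\mathcal M$ be a cloud of $n$ points with empirical measure $\gamma_n$. Its $\varepsilon_n$-graph Laplacian $\Delta_n$, scaled to approximate $-\Delta_{\mathcal M}$, has eigenpairs $(\lambda_i^n,\psi_i^n)$, orthonormal in $L^2(\gamma_n)$. Unless stated otherwise, $c$ and $C$ are positive universal constants.

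### 2.1 Discrete Learning Setting

Fix $\alpha>0$, $s>m$ and $t\ge0$. The graph prior is the law of
$$u_n=\sum_{i=1}^k(\alpha+\lambda_i^n)^{-s/4}x_i\psi_i^n,\qquad x\sim\pi:=\mathcal N(0,I_k).$$
The labels $y\in\mathbb R^p$ are observations, at noise level $\sigma$, of $\mathcal G_nu_n=\mathcal O_ne^{-t\Delta_n}u_n$, where $\mathcal O_n$ is linear. Define the $p\times k$ matrix $B$ by $\mathcal G_nu_n=\sigma Bx$. In the coordinates $x$, the posterior is $\mu\propto e^{-\Phi}\pi$, with
$$\Phi(x)=\tfrac12|Bx-y/\sigma|^2\quad\text{(regression)},\qquad \Phi(x)=-\sum_{j=1}^p\log\Psi\big(y_j(Bx)_j\big)\quad\text{(probit)}.$$
Here $\Psi$ is the standard normal distribution function, and $y_j=\pm1$ for probit. Set
$$H=B^\top B,\qquad r=\operatorname{rank}B,\qquad g=-\nabla\Phi(0),\qquad N=2\big(\Phi(0)-\inf\Phi\big).$$
Both potentials satisfy $0\le\nabla^2\Phi\le H$, since $0<(-\log\Psi)''<1$. With pointwise observations, $r=p$ if the prior is untruncated ($k=n$), and $r=k$ if every input is labeled.

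Let $h_1,\dots,h_r$ be the positive eigenvalues of $H$. In regression, let $b_i$ be the coordinates of $y/\sigma$ along the corresponding left singular vectors of $B$. Then $N=\sum b_i^2$ and $|g|^2=\sum h_ib_i^2$.

### 2.2 Continuum Setting with Many Labels

The following assumption is used only in Section 4.3.

**Assumption 1.**

1. There are maps $\mathcal T_n:\mathcal M\to\mathcal M_n$ that push $\gamma$ to $\gamma_n$ and converge uniformly to the identity.
2. For each $i$, $\lambda_i^n\to\lambda_i$. Every subsequence has a further subsequence along which $\psi_i^n\circ\mathcal T_n\to\psi_i$ in $L^2(\gamma)$ for all $i$, for some orthonormal eigenbasis $(\psi_i)$.
3. $k_n\to\infty$ and $\lim_{l\to\infty}\limsup_n\sum_{l<i\le k_n}(\alpha+\lambda_i^n)^{-s/2}=0$.

Suppose the inputs are i.i.d. uniform and $(\log n)^{p_m}n^{-1/m}\ll\varepsilon_n\ll1$, where $p_2=3/4$ and $p_m=1/m$ for $m\ge3$. By Burago et al. (2014) and García Trillos, Gerlach, Hein and Slepčev (2020), almost surely items 1 and 2 hold, and for large $n$ we have $\lambda_i^n\ge\lambda_i/2$ whenever $\varepsilon_n^2\lambda_i$ is below a constant. By Weyl's law and monotonicity of the eigenvalues, the sum in item 3 is then $O(l^{1-s/m}+k_n\varepsilon_n^s)$. The assumption thus covers the truncated priors of GKSS, for which $1\ll k_n\ll\varepsilon_n^{-m}$. It also covers untruncated priors with $n\varepsilon_n^s\to0$.

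Given the cloud, the *many-label model* observes pointwise on a uniformly random subset $\mathcal L_n\subset\mathcal M_n$ of size $p_n\to\infty$:
$$y=v^\dagger|_{\mathcal L_n}+\sigma_n\eta,\qquad \eta\sim\mathcal N(0,I),\qquad \sigma_n^2=\sigma_0^2\,p_n. \tag{1}$$
Here $v^\dagger$ is a fixed continuous function, $\sigma_0>0$, and $p_n$ may grow arbitrarily slowly. The continuum counterpart has the prior $\mathcal N(0,(\alpha-\Delta_{\mathcal M})^{-s/2})$ and the observation model $Y=e^{t\Delta_{\mathcal M}}u+\sigma_0\dot W$, where $\dot W$ is white noise on $L^2(\gamma)$. We write $\mu^Y$ for its posterior at the data $Y=v^\dagger+\sigma_0\dot W$.

## 3 Posterior Sampling: Graph pCN and Its Accepted Moves

For $\beta\in(0,1]$ put
$$\rho=\sqrt{1-\beta^2},\qquad\kappa=\frac{1-\rho}{1+\rho},\qquad\text{so that}\quad \tfrac{\beta^2}2\le1-\rho\le\beta^2,\quad\tfrac{\beta^2}4\le\kappa\le\beta^2 .$$
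Graph pCN proposes $x'\sim Q(x,\cdot)=\mathcal N(\rho x,\beta^2I)$ and accepts with probability $\min\{1,e^{\Phi(x)-\Phi(x')}\}$. Call its kernel $P$. Let $a(x)$ be the probability of accepting from $x$, and set $\bar a=\mu(a)$ and $a_*=\inf a$. The accepted moves form a chain with kernel
$$J(x,dx')=a(x)^{-1}\min\{1,e^{\Phi(x)-\Phi(x')}\}\,Q(x,dx'),$$
which is reversible for $\nu=a\mu/\bar a$.

With $\mathcal E(f)=\langle f,(I-P)f\rangle_\mu$, define $\operatorname{Gap}(P)=\inf_f\mathcal E(f)/\operatorname{Var}_\mu f$. Define $\operatorname{Gap}(J)$ likewise under $\nu$. Both kernels are positive operators, by the level-set argument of Rudolf and Ullrich (2013), so these are also the absolute $L^2$ gaps. We write $\operatorname{var}(P,f)$ for the asymptotic variance of the ergodic averages of $f$ at stationarity.

## 4 Main Results

### 4.1 Spectral Gaps for Convex Potentials

**Theorem 1.** *For every $k$, every convex $\Phi:\mathbb R^k\to\mathbb R$ and every $\beta\in(0,1]$,*
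$$\operatorname{Gap}(J)\ge\frac{c\,\beta^2}{\log(e/\bar a)}. \tag{2}$$
*Consequently,*
$$\frac{c\,\beta^2}{\log(e/\bar a)}\,a_*\le\operatorname{Gap}(P)\le a_*, \tag{3}$$
*and every $f\in L^2(\mu)$ with $\mu(f)=0$ satisfies*
$$\operatorname{var}(P,f)\le\frac{C\log(e/\bar a)}{\beta^2}\int\frac{f^2}{a}\,d\mu. \tag{4}$$
*The bound (2) is attained, up to a universal constant, for every $\beta$ and every value $\bar a\in(0,1]$.*

**Remark.** The mean acceptance rate, which GKSS report as a diagnostic, therefore certifies a spectral gap for the accepted moves. No smoothness of $\Phi$ is required.

### 4.2 The Price of a Mode

For regression, define
$$\Lambda=\Lambda_0+\Lambda_1,\qquad\Lambda_0=\frac12\sum_{i=1}^r\log(1+\beta^2h_i),\qquad\Lambda_1=\frac\kappa2\sum_{i=1}^r\frac{b_i^2}{1+h_i}.$$

**Theorem 2.** *For regression with any matrix $B$, any data $y$ and any $\beta\in(0,1]$,*
$$c\,\max\{\beta,(1+\Lambda)^{-1/2}\}\,e^{-\Lambda}\le a_*\le e^{-\Lambda}. \tag{5}$$
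*In particular,*
$$\frac{c\,\beta^2}{(1+\Lambda)^{3/2}}\,e^{-\Lambda}\le\operatorname{Gap}(P)\le e^{-\Lambda}. \tag{6}$$

As $h_i\downarrow0$, mode $i$ disappears from $\Lambda_0$ but still contributes $\kappa b_i^2/2$ to $\Lambda_1$. For noisy labels, $b_i^2$ is typically of order at least one.

**Corollary 3.** *Consider regression with a fixed $\beta$.*

*(i) A family of problems has a uniform spectral gap if and only if $\operatorname{tr}H+N$ is bounded over the family.*

*(ii) If $y=v+\sigma\eta$, with any fixed $v\in\mathbb R^p$ and $\eta\sim\mathcal N(0,I)$, then*
$$\mathbb E\operatorname{Gap}(P)\le\Big(\frac{1+\sqrt{1-\beta^2}}2\Big)^{r/2}.$$

*(iii) If $y$ is drawn from the Bayesian model itself, then $2\Lambda_1/\kappa$ has the $\chi^2_r$ distribution.*

**Remark.** When $p$, $y$ and $\sigma$ are fixed, (i) asks only that the prior variances of the $p$ observed quantities stay bounded. No continuum limit is needed. The bound in (ii) depends on the graph, the prior, the heat time and the noise level only through $r$. For $\beta=1/2$ and $r=1000$ it is below $10^{-15}$. For the value $\beta=0.01$ in the tables of GKSS, it becomes informative only at ranks of order $10^5$.

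**Remark.** The upper bound in (5) is witnessed by the state $(z+\rho\bar x)/(1+\rho)$, where $z$ is the minimum-norm least-squares fit and $\bar x$ is the posterior mean. For $\beta=1$, $e^{-\Lambda}$ equals $1/\sup(d\mu/d\pi)$, the exact gap of the independence sampler.

**Remark.** The truncation level can dominate at a fixed noise level too. Label every input of an i.i.d. cloud as in Section 2.2, draw $y$ from the model, and let $n^{m/s}\ll k_n\ll\varepsilon_n^{-m}$. Then $h_i=O(n\,i^{-s/m})$, so $\Lambda_0=O(n^{m/s})$. By (6) and (iii), $-\log\operatorname{Gap}(P)\sim\kappa k_n/2$ in probability.

### 4.3 Continuum Limits without Uniform Gaps

We write $A_n\asymp A_n'$ if $A_n/A_n'$ and $A_n'/A_n$ are both bounded in probability.

**Theorem 4.** *Under Assumption 1, consider regression with the labels (1).*

*(a) The posterior law of $u_n\circ\mathcal T_n$ converges in distribution to $\mu^Y$, as a random element of the 2-Wasserstein space over $L^2(\gamma)$.*

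*(b) The following quantities are bounded in probability, uniformly in $\beta$:*
$$\Big\|\frac{d\mu}{d\pi}\Big\|_{L^2(\pi)},\qquad\frac1{\bar a},\qquad\frac{\beta^2}{\operatorname{Gap}(J)},\qquad\beta^2\sup_{\mu(f)=0,\ \mu(f^4)\le1}\operatorname{var}(P,f).$$

*(c) The rank $r_n$ tends to infinity in probability, and for every fixed $\beta$,*
$$-\log\operatorname{Gap}(P)=\frac\kappa2\,r_n+O_{\mathbb P}(\sqrt{r_n}).$$

*(d) With the best step size,* $\displaystyle\sup_{0<\beta\le1}\operatorname{Gap}(P)\asymp\frac{\log r_n}{r_n}$.

**Theorem 5.** *Under Assumption 1 with $k_n=n$, consider probit classification whose labels are the signs of (1). Then Theorem 4(b) holds. For every fixed $\beta$,*
$$\operatorname{Gap}(P)\asymp e^{-\kappa_{\rm pr}\,p_n},\qquad\kappa_{\rm pr}:=\sup_{\lambda\ge0}\log\frac{\Psi(\lambda)}{\Psi(\rho\lambda)}>0.$$
*Moreover, $\sup_\beta\operatorname{Gap}(P)\asymp(\log p_n)/p_n$.*

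**Remark.** These results do not contradict GKSS, who keep $p$ fixed. They identify which part of the link between consistency and scalability survives when $p$ grows. The accepted moves, and stationary averages of observables with bounded fourth moments, remain scalable. The spectral gap does not. Even optimally tuned, it is only a logarithm better than the order $1/r$ of random walk Metropolis on an $r$-dimensional standard Gaussian.

## Appendix A. Proof of Theorem 1

We use five known results.

**(F1)** (Prékopa; Brascamp–Lieb.) Marginals of log-concave functions are log-concave. Under a probability measure with a log-concave density relative to $\mathcal N(x_0,\varsigma^2I)$, every 1-Lipschitz function has variance at most $\varsigma^2$.

**(F2)** (Nelson, 1973.) For $\varphi\ge0$, $\ \iint\varphi(x)\varphi(x')\,\pi(dx)Q(x,dx')\le\|\varphi\|_{L^{1+\rho}(\pi)}^2$.

**(F3)** (Chen, 2023, Theorem 1.) If $W$ is a real-valued convex function of a Gaussian vector, then $\theta\mapsto\theta^{-1}\log\mathbb Ee^{-\theta W}$ is concave on $(0,\infty)$. Chen assumes that $W$ has all positive exponential moments. For the range used here, this assumption is removed by approximating $W$ from below by Lipschitz convex functions and applying dominated convergence.

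**(F4)** (Milman, 2009, Theorem 1.5.) Suppose that, under a log-concave probability density on a Euclidean space, $\mathbb E|F-\mathbb EF|\le D$ for every 1-Lipschitz $F$. Then $\inf_{b\in\mathbb R}\mathbb E|F-b|\le CD\,\mathbb E|\nabla F|$ for every Lipschitz $F$.

**(F5)** (Lawler and Sokal, 1988.) If $\int_SJ(x,S^c)\,\nu(dx)\ge h\,\nu(S)$ whenever $\nu(S)\le1/2$, then $\operatorname{Gap}(J)\ge h^2/2$.

Add a constant to $\Phi$ so that $\mu=e^{-\Phi}\pi$. Put $L=\log(e/\bar a)$ and
$$\Gamma_0(dx,dx')=\pi(dx)Q(x,dx'),\qquad W(x,x')=\max\{\Phi(x),\Phi(x')\}.$$
Two consecutive states $(X,X')$ of the stationary chain $J$ have the symmetric law $\Gamma=\bar a^{-1}e^{-W}\Gamma_0$. Since $W$ is convex, it is bounded below by an affine function. Hence the relative entropies below are finite.

**Step 1: The mean acceptance rate controls the entropy of $\Gamma$.** Let $E=D_{\rm KL}(\Gamma\|\Gamma_0)$. The density of $J(x,\cdot)$ relative to $Q(x,\cdot)$ is at most $1/a(x)$. The chain rule and Jensen's inequality give
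$$E\le D_{\rm KL}(\nu\|\pi)+\int\log\frac1a\,d\nu\le D_{\rm KL}(\nu\|\pi)+\log\frac1{\bar a}.$$
Take $\varphi=(d\nu/d\pi)^{1/(1+\rho)}$. By (F2), $\Gamma_0(\varphi\otimes\varphi)\le1$. The variational formula for relative entropy therefore gives
$$E\ge\int\log(\varphi\otimes\varphi)\,d\Gamma=\frac2{1+\rho}D_{\rm KL}(\nu\|\pi).$$
Combining the two inequalities,
$$E\le\frac2{1-\rho}\log\frac1{\bar a}\le\frac4{\beta^2}\log\frac1{\bar a}.$$

**Step 2: The entropy controls the variance of $W$.** Let $K(\theta)=\log\Gamma_0(e^{-\theta W})$, which is smooth on $(0,\infty)$. We have $K''(1)=\operatorname{Var}_\Gamma W$ and $K'(1)-K(1)=E$. By (F3), $K''(1)-2K'(1)+2K(1)\le0$. Thus $\operatorname{Var}_\Gamma W\le2E$.

**Step 3: Isoperimetry with one extra coordinate.** Let $T$ be $W(X,X')$ plus an independent standard exponential variable. The law of $(X,X',T)$ is
$$\bar a^{-1}e^{-\tau}\mathbf 1\{\Phi(x)\le\tau,\ \Phi(x')\le\tau\}\,\Gamma_0(dx,dx')\,d\tau,$$
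which is log-concave. By (F1), so is the law of $(X,T)$. Steps 1 and 2 give $\operatorname{Var}T\le8L/\beta^2$. Moreover,
$$\frac{d\nu}{d\pi}(x)=\bar a^{-1}\int e^{-W(x,\rho x+\beta\xi)}\,\pi(d\xi)$$
is log-concave.

Equip $\mathbb R^{k+1}$ with the Euclidean norm $(|x|^2/\beta^2+\tau^2)^{1/2}$, and let $F$ be 1-Lipschitz for it. Then $|F(X,T)-F(X,\mathbb ET)|\le|T-\mathbb ET|$, and $\operatorname{Var}F(X,\mathbb ET)\le\beta^{-2}$ by (F1). So $F(X,T)$ has standard deviation at most $4\sqrt L/\beta$. By (F4), every Lipschitz $F$ satisfies
$$\inf_b\mathbb E|F(X,T)-b|\le\frac{C\sqrt L}\beta\,\mathbb E|\nabla F|(X,T), \tag{7}$$
where the gradient is taken in this norm.

**Step 4: A Lipschitz extension of the kernel.** For $(x,\tau)\in\mathbb R^{k+1}$ define
$$A(x,\tau)=\int e^{-\max\{\tau,\Phi(x')\}}Q(x,dx'),\qquad J_{x,\tau}(dx')=\frac{e^{-\max\{\tau,\Phi(x')\}}}{A(x,\tau)}\,Q(x,dx').$$
Note that $J_{x,\Phi(x)}=J(x,\cdot)$. Fix a Borel set $S$ with $\nu(S)\le1/2$, and let $G(x,\tau)=J_{x,\tau}(S)$. With covariances taken over $x'\sim J_{x,\tau}$,
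$$\nabla_xG=\frac\rho{\beta^2}\operatorname{Cov}\big(\mathbf 1_S(x'),x'\big),\qquad\partial_\tau G=-\operatorname{Cov}\big(\mathbf 1_S(x'),\mathbf 1\{\Phi(x')<\tau\}\big),$$
the second identity holding for almost every $\tau$. By (F1), the covariance matrix of $J_{x,\tau}$ is at most $\beta^2I$. Hence $|\nabla_xG|\le1/(2\beta)$ and $|\partial_\tau G|\le1/4$. So $G$ is 1-Lipschitz in the norm of Step 3.

**Step 5: Conductance.** For $\tau\ge\Phi(x)$,
$$\mathbb P(T>\tau\mid X=x)=\int\min\{1,e^{W(x,x')-\tau}\}\,J(x,dx')=\frac{A(x,\tau)}{A(x,\Phi(x))}.$$
This survival function is continuous, so $U=A(X,T)/A(X,\Phi(X))$ is uniform on $(0,1)$ given $X$. Since $T\ge\Phi(X)$, we also have $J_{X,T}\le J(X,\cdot)/U$ as measures.

Let $q(x)=J(x,S^c)$ for $x\in S$, and $q(x)=J(x,S)$ otherwise. Then $|G(X,T)-\mathbf 1_S(X)|\le q(X)/U$. The event $\mathcal B=\{|G(X,T)-\mathbf 1_S(X)|>1/3\}$ therefore satisfies
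$$\mathbb P(\mathcal B)\le3\nu(q)=6\,\Gamma(S\times S^c).$$
Apply (7) to $F=\min\{1,(3G-1)_+\}$. This function is 3-Lipschitz, and its gradient vanishes almost everywhere outside $\{1/3<G<2/3\}$. Outside $\mathcal B$ we thus have, almost surely, $F(X,T)=\mathbf 1_S(X)$ and $\nabla F(X,T)=0$. It follows that
$$\nu(S)-\mathbb P(\mathcal B)\le\frac{3C\sqrt L}\beta\,\mathbb P(\mathcal B).$$
Hence $\Gamma(S\times S^c)\ge c\beta L^{-1/2}\nu(S)$, and (F5) proves (2).

**Step 6: Consequences.** The Dirichlet form of $J$ is $\mathcal E/\bar a$. So (2) gives
$$\int(f-\nu(f))^2\,a\,d\mu\le\frac{CL}{\beta^2}\,\mathcal E(f), \tag{8}$$
which implies the lower bound in (3). For the upper bound, note that $a$ is continuous and $\mathcal E(\mathbf 1_S)\le\int_Sa\,d\mu$. Letting $S$ be a ball that shrinks to $x$ gives $\operatorname{Gap}(P)\le a(x)$.

For (4), the spectral theorem gives $\operatorname{var}(P,f)\le2\sup_\varphi\{2\langle f,\varphi\rangle_\mu-\mathcal E(\varphi)\}$. By Cauchy–Schwarz and (8),
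$$\langle f,\varphi\rangle_\mu^2=\langle f,\varphi-\nu(\varphi)\rangle_\mu^2\le\frac{CL}{\beta^2}\,\mathcal E(\varphi)\int\frac{f^2}a\,d\mu.$$
Optimizing over the value of $\mathcal E(\varphi)$ yields (4).

**Step 7: Sharpness.** Take $k=1$ and $\Phi(x)=\lambda x$ with $\lambda\ge0$. Up to a constant, $W=\lambda(x+x')/2+\lambda|x-x'|/2$. Hence $X+X'$ and $X-X'$ are independent under $\Gamma$.

The sum is Gaussian with variance $2(1+\rho)$, so $\operatorname{Var}X\ge1/2$. The difference has density proportional to $\exp(-\lambda|w|/2-w^2/(4(1-\rho)))$, so its second moment is at most $\min\{2\beta^2,8/\lambda^2\}$. Testing with $f(x)=x$ gives $\operatorname{Gap}(J)\le C\beta^2/(1+\beta^2\lambda^2)$.

A Gaussian integral gives $\bar a=2\Psi(-\lambda\sqrt{(1-\rho)/2})$. This takes every value in $(0,1]$ and satisfies $L\le C(1+\beta^2\lambda^2)$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 3

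We begin with a bound that holds for both noise models.

**Lemma 6.** *If $\nabla^2\Phi\le H$, then $a(x)\ge\frac12\exp\big(-\Lambda_0-(\Phi(\rho x)-\Phi(x))_+\big)$.*

*Proof.* Put $q(\xi)=\beta^2\langle H\xi,\xi\rangle/2$, so that $\pi(e^{-q})=e^{-\Lambda_0}$. On the half-space $\langle\nabla\Phi(\rho x),\xi\rangle\le0$ we have $\Phi(\rho x+\beta\xi)\le\Phi(\rho x)+q(\xi)$. Since $q$ is even, this half-space carries at least half of the integral of $e^{-q}$. ∎

### B.1 Proof of Theorem 2

Rotate the coordinates and drop a constant, so that
$$\Phi(x)=\frac12\sum_{i\le r}h_i(x_i-z_i)^2,\qquad z_i=b_i/\sqrt{h_i}.$$
Fix $x$ and let $F(\xi)=\Phi(\rho x+\beta\xi)-\Phi(x)$. For $\theta\in[0,1]$, let $v=v_\theta$ minimize $\theta F(v)+|v|^2/2$, and let $M_\theta$ be the minimum value.

**Step 1: An algebraic inequality.** Let $\theta>0$, and put
$$u_i=x_i-z_i,\qquad w_i=\rho x_i+\beta v_i-z_i,\qquad d_i=1+\theta\beta^2h_i.$$
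The first-order condition is $v_i=-\theta\beta h_iw_i$ for $i\le r$, and $v_i=0$ otherwise. Hence
$$d_iw_i=\rho u_i-(1-\rho)z_i,\qquad 2M_\theta=\sum_i\theta h_i(d_iw_i^2-u_i^2).$$
Since $(1-\rho)^2=\kappa\beta^2$, Cauchy–Schwarz gives
$$d_i^2w_i^2\le\Big(\frac{\rho^2}\theta+\beta^2(1+h_i)\Big)\Big(\theta u_i^2+\frac{\kappa z_i^2}{1+h_i}\Big).$$
The first factor equals $(d_i-(1-\theta)\beta^2)/\theta$. The second factor is therefore at least $\theta(d_i+(1-\theta)\beta^2)w_i^2$. Multiplying by $h_i$ and summing,
$$2(\Lambda_1-M_\theta)\ge\theta(1-\theta)\beta^2\sum_ih_iw_i^2. \tag{9}$$
For $\theta=1$, equality holds when $u_i=-\rho z_i/((1+\rho)(1+h_i))$ for all $i\le r$. This is the case at $x_*=(z+\rho\bar x)/(1+\rho)$, where $\bar x_i=h_iz_i/(1+h_i)$.

**Step 2: The upper bound.** With $q$ as in Lemma 6, we have $F(v+\zeta)=F(v)-\langle v,\zeta\rangle/\theta+q(\zeta)$. Set $\omega=(1-\theta)/\theta$. Shifting the Gaussian by $v$ gives
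$$a(x)=e^{-|v|^2/2}\int\min\big\{e^{-\langle v,\zeta\rangle},\ e^{-F(v)+\omega\langle v,\zeta\rangle-q(\zeta)}\big\}\,\pi(d\zeta). \tag{10}$$
Taking $\theta=1$ and keeping the second term gives $a(x)\le e^{-\Lambda_0-M_1}$. At $x_*$ the right side is $e^{-\Lambda}$.

**Step 3: The lower bound.** If $F(0)\le0$, Lemma 6 gives $a(x)\ge e^{-\Lambda}/2$. Suppose that $F(0)>0$. If $F(v_1)\ge0$, take $\theta=1$. Otherwise choose $\theta\in(0,1)$ with $F(v_\theta)=0$, which is possible by continuity because $v_0=0$. In both cases $F(v)\ge0$ and $F(v)+|v|^2/2=M_\theta$.

The minimum in (10) is at least $e^{-F(v)-q(\zeta)-\omega|\langle v,\zeta\rangle|}$ on $\{\langle v,\zeta\rangle\le0\}$. It is at least $e^{-F(v)-q(\zeta)-|\langle v,\zeta\rangle|}$ on $\{\langle v,\zeta\rangle\ge0\}$. Under the probability measure $e^{\Lambda_0-q}\pi$, the variable $\langle v,\zeta\rangle$ is a centered Gaussian with variance $\varsigma^2=\sum_iv_i^2/(1+\beta^2h_i)$.

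Let $\tau=\min\{1,\omega\}\,\varsigma$ and $Z\sim\mathcal N(0,1)$. Keeping the better of the two half-spaces,
$$a(x)\ge\tfrac12e^{-\Lambda_0-M_\theta}\,\mathbb Ee^{-\tau|Z|}\ge c\,e^{-\Lambda}\,\frac{e^{\Lambda_1-M_\theta}}{1+\tau}.$$
By (9) we have $M_\theta\le\Lambda_1$, and $\tau$ obeys two bounds:
$$\tau^2\le|v|^2\le2M_\theta\le2\Lambda,\qquad\tau^2\le\omega\varsigma^2\le\theta(1-\theta)\sum_ih_iw_i^2\le\frac{2(\Lambda_1-M_\theta)}{\beta^2}.$$
The first gives $a(x)\ge c(1+\Lambda)^{-1/2}e^{-\Lambda}$. The second gives $a(x)\ge c\beta e^{-\Lambda}$, because $e^{\beta^2\tau^2/2}\ge c\beta(1+\tau)$. This proves (5).

Finally, $\bar a\ge a_*$ gives $\log(e/\bar a)\le C(1+\Lambda)$, so (6) follows from (3). ∎

### B.2 Proof of Corollary 3

(i) By (6), the gap is uniform exactly when $\Lambda$ is bounded. We have $2\Lambda\le\operatorname{tr}H+N$. Conversely, $\log(1+\beta^2\operatorname{tr}H)\le2\Lambda_0$ and $\kappa N\le2(1+\operatorname{tr}H)\Lambda_1$.

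(ii) The $b_i$ are independent Gaussians of variance one. Whatever their means, $\mathbb Ee^{-\lambda b_i^2/2}\le(1+\lambda)^{-1/2}$ for $\lambda\ge0$. Hence
$$\mathbb Ee^{-\Lambda}\le\prod_{i\le r}\Big[(1+\beta^2h_i)\Big(1+\frac\kappa{1+h_i}\Big)\Big]^{-1/2}.$$
Each bracket is at least $1+\kappa h_i+\kappa/(1+h_i)\ge1+\kappa=2/(1+\rho)$.

(iii) Under the model, the $b_i$ are independent with laws $\mathcal N(0,1+h_i)$. ∎

## Appendix C. Problems with Bounded Information

**Lemma 7.** *For either noise model, suppose that $\operatorname{tr}H+|g|^2\le R$. The following hold with constants depending only on $R$.*

*(a) For all $\beta$, we have $\|d\mu/d\pi\|_{L^2(\pi)}\le C$, $\ \mu(a^{-2})\le C$, $\ \bar a\ge c$, and*
$$c\,\beta^2a_*\le\operatorname{Gap}(P)\le\min\{a_*,C\beta^2\}.$$

*(b) If $N\ge C$ and $\beta^2=(\log N)/N$, then $\operatorname{Gap}(P)\ge c\beta^2$.*

*Proof.* Write $\ell(x)=\langle g,x\rangle$ and $\delta=1-\rho$.

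(a) Taylor's theorem gives $\ell(x)-\frac12\langle Hx,x\rangle\le\Phi(0)-\Phi(x)\le\ell(x)$. By Jensen's inequality, $\pi(e^{\Phi(0)-\Phi})\ge e^{-R/2}$. Thus $d\mu/d\pi\le e^{R/2+\ell}$, which proves the first bound.

Convexity gives $\Phi(\rho x)-\Phi(x)\le\delta(\Phi(0)-\Phi(x))$. Since $\Lambda_0\le R/2$, Lemma 6 yields
$$a(x)\ge c\exp\big(-\delta\min\{\ell(x)_+,N/2\}\big). \tag{11}$$
Hence $\mu(a^{-2})\le C\pi(e^{3|\ell|})\le C$, and $\bar a\ge\mu(a^{-2})^{-1/2}\ge c$. The bounds involving $a_*$ now follow from (3).

The $L^2$ bound on the density gives $\mu(x_1^2)\le C$. It also gives $\mu(|x_1-b|\le\epsilon)\le C\sqrt\epsilon$ for all $b$ and $\epsilon$, so $\operatorname{Var}_\mu x_1\ge c$. Since $2\mathcal E(x_1)\le\delta^2\mu(x_1^2)+\beta^2$, we obtain $\operatorname{Gap}(P)\le C\beta^2$.

(b) We combine (8) with a Lyapunov function, following the general scheme of Taghvaei and Mehta (2022). For large $N$ the step size is small, and (11) gives $a_*\ge cN^{-1/2}\ge\beta^2$.

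Let $V=1+e^{\ell-2/\delta}$. For the proposal $\rho x+\beta\xi$, put $\chi=\beta\langle g,\xi\rangle$, a centered Gaussian of variance at most $R\beta^2$. Then
$$PV(x)-V(x)=e^{\ell(x)-2/\delta}\ \mathbb E\big[\mathbf 1_{\rm accept}\,(e^{\chi-\delta\ell(x)}-1)\big].$$
If $\delta\ell(x)\le1$, the right side is at most $e^{-1/\delta+R/2}$, which is at most $\beta^2$ for small $\beta$. If $\delta\ell(x)>1$, the expectation is at most
$$-(1-e^{-1/2})\,a_*+\mathbb E[e^\chi;\,\chi>1/2]\le-\beta^2/3$$
for small $\beta$, because the last term is $O(e^{-c/\beta^2})$.

On the set $S=\{\delta\ell>2\}$ we have $e^{\ell-2/\delta}\ge V/2$. Therefore
$$1-\frac{PV}V\ge\frac{\beta^2}6\mathbf 1_S-\beta^2\mathbf 1_{S^c}.$$
Reversibility and the inequality $2f(x)f(x')\le f(x)^2\frac{V(x')}{V(x)}+f(x')^2\frac{V(x)}{V(x')}$ give $\mathcal E(f)\ge\int f^2(1-PV/V)\,d\mu$. Consequently,
$$\int_Sf^2\,d\mu\le\frac6{\beta^2}\mathcal E(f)+6\int_{S^c}f^2\,d\mu.$$
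Normalize $f$ so that $\nu(f)=0$. By (11), $a\ge c$ on $S^c$, so (8) bounds the last integral by $C\beta^{-2}\mathcal E(f)$. Thus $\operatorname{Var}_\mu f\le\mu(f^2)\le C\beta^{-2}\mathcal E(f)$. ∎

## Appendix D. Proofs of Theorems 4 and 5

### D.1 Proof of Theorem 4

The law of $\mu^Y$ does not depend on the eigenbasis. It therefore suffices to argue along a subsequence as in item 2 of Assumption 1. We pad vectors and matrices with zeros and work in $\ell^2$.

**Step 1: Convergence of the information.** Let $\langle\cdot,\cdot\rangle_{\mathcal L}$ denote the average of a product over $\mathcal L_n$. Put $\vartheta_i^n=\sigma_0^{-1}e^{-t\lambda_i^n}(\alpha+\lambda_i^n)^{-s/4}$, and let $\vartheta_i>0$ be its limit. Then
$$(H_n)_{ij}=\vartheta_i^n\vartheta_j^n\langle\psi_i^n,\psi_j^n\rangle_{\mathcal L},\qquad g_n=\bar g_n+B_n^\top\eta,\qquad(\bar g_n)_i=\sigma_0^{-1}\vartheta_i^n\langle\psi_i^n,v^\dagger\rangle_{\mathcal L}.$$
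Composed with $\mathcal T_n$, the products $\psi_i^n\psi_j^n$ and $\psi_i^nv^\dagger$ converge in $L^1(\gamma)$, so they are uniformly integrable. After truncation at level $K$, their averages over $\mathcal L_n$ have variance at most $K^2/p_n$. It follows that, entrywise in probability,
$$H_n\to H_\infty=\operatorname{diag}(\vartheta_i^2),\qquad\bar g_n\to\bar g_\infty=\big(\sigma_0^{-1}\vartheta_i\langle\psi_i,v^\dagger\rangle_{L^2(\gamma)}\big)_i.$$
Each leading block of $H_\infty$ is invertible, so $r_n\to\infty$ in probability.

We also have $\mathbb E(H_n)_{ii}=(\vartheta_i^n)^2$ for $i\le k_n$, and $(\bar g_n)_i^2\le\sigma_0^{-2}\|v^\dagger\|_\infty^2(H_n)_{ii}$. If $\Pi_l$ projects onto the first $l$ coordinates, positivity of $H_n$ gives the trace-norm bound
$$\|H_n-\Pi_lH_n\Pi_l\|_1\le2\Big(\operatorname{tr}H_n\sum_{i>l}(H_n)_{ii}\Big)^{1/2}.$$
Item 3 of Assumption 1 now shows that, in probability, $H_n\to H_\infty$ in trace norm and $\bar g_n\to\bar g_\infty$ in $\ell^2$.

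**Step 2: Proof of (a).** Without changing the law of $(H_n,g_n)$, write $g_n=\bar g_n+H_n^{1/2}Z$, where $Z$ is a single sequence of independent standard Gaussians, independent of the sets $\mathcal L_n$. The Powers–Størmer inequality $\|H_n^{1/2}-H_\infty^{1/2}\|_{\rm HS}^2\le\|H_n-H_\infty\|_1$ shows that $g_n\to g_\infty=\bar g_\infty+H_\infty^{1/2}Z$ in $\ell^2$, in probability.

Let $S_n:\ell^2\to L^2(\gamma)$ be the map $x\mapsto u_n\circ\mathcal T_n$. By Assumption 1, it converges in Hilbert–Schmidt norm to $S_\infty:x\mapsto\sum_i(\alpha+\lambda_i)^{-s/4}x_i\psi_i$. The posterior law of $u_n\circ\mathcal T_n$ is the law, over a standard Gaussian sequence $\xi$, of
$$S_n(I+H_n)^{-1}g_n+S_n(I+H_n)^{-1/2}\xi.$$
The same expression with $n=\infty$ describes $\mu^Y$. In probability, the first term converges in $L^2(\gamma)$ and the operator in the second converges in Hilbert–Schmidt norm. Coupling through the same $\xi$ proves (a).

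**Step 3: Proof of (b), (c) and (d).** By Steps 1 and 2, $\operatorname{tr}H_n+|g_n|^2=O_{\mathbb P}(1)$. So Lemma 7 applies on events of probability arbitrarily close to one. Part (b) follows from Lemma 7(a), (2) and (4), using $\mu(f^2/a)\le\mu(f^4)^{1/2}\mu(a^{-2})^{1/2}$.

The number $\sqrt{N_n}$ is the length of the projection of $v^\dagger|_{\mathcal L_n}/\sigma_n+\eta$ onto the range of $B_n$. The first summand has length at most $\|v^\dagger\|_\infty/\sigma_0$. Given $\mathcal L_n$, the squared length of the projection of $\eta$ is $\chi^2_{r_n}$. Hence $N_n=r_n+O_{\mathbb P}(\sqrt{r_n})$.

The definition of $\Lambda$ gives, for all $\beta$,
$$\big|\Lambda-\tfrac\kappa2N_n\big|\le\tfrac12\big(\operatorname{tr}H_n+|g_n|^2\big).$$
For fixed $\beta$, (5) and Lemma 7(a) then give $\operatorname{Gap}(P)\asymp e^{-\kappa N_n/2}$. This proves (c).

On the event $\operatorname{tr}H_n+|g_n|^2\le R$, the same bounds give $\operatorname{Gap}(P)\le C_R\min\{\beta^2,e^{-\beta^2N_n/8}\}$ for all $\beta$. Distinguishing whether $\beta^2$ exceeds $8(\log N_n)/N_n$ proves the upper bound in (d). Lemma 7(b) proves the lower bound. ∎

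### D.2 Proof of Theorem 5

Here $r=p$, $N=2p\log2$, and $g=2\Psi'(0)B^\top y$ with $2\Psi'(0)<1$. As before, $\operatorname{tr}H=O_{\mathbb P}(1)$. Given $\mathcal L_n$, the labels are independent and their means are at most $\|v^\dagger\|_\infty/\sigma_n$ in absolute value. Hence
$$\mathbb E\big[|g|^2\mid\mathcal L_n\big]\le\big(1+\sigma_0^{-2}\|v^\dagger\|_\infty^2\big)\operatorname{tr}H.$$
So Lemma 7 applies, and the conclusions of Theorem 4(b) follow as above.

For every $x$ we have $\Phi(\rho x)-\Phi(x)\le p\,\kappa_{\rm pr}$, since labels with $y_j(Bx)_j<0$ contribute negatively. Lemma 6 gives $a_*\ge\frac12e^{-\operatorname{tr}H/2}e^{-p\kappa_{\rm pr}}$.

Conversely, $B$ is onto, so for each $\lambda\ge0$ there is an $x$ with $Bx=\lambda y$. At this point $\nabla\Phi(\rho x)=-(\Psi'/\Psi)(\rho\lambda)B^\top y$. Its norm is at most $|g|$, because $\Psi'/\Psi$ is decreasing. Bounding $\Phi$ below by its tangent plane at $\rho x$ gives
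$$a(x)\le\int e^{\Phi(x)-\Phi(\rho x+\beta\xi)}\,\pi(d\xi)\le e^{|g|^2/2}\Big(\frac{\Psi(\rho\lambda)}{\Psi(\lambda)}\Big)^p.$$
Thus $a_*\le e^{|g|^2/2}e^{-p\kappa_{\rm pr}}$, and Lemma 7(a) proves the claim for fixed $\beta$.

Finally, taking $\lambda=1$ shows that $\kappa_{\rm pr}\ge c(1-\rho)\ge c\beta^2/2$. On the event $\operatorname{tr}H+|g|^2\le R$ we therefore have $\operatorname{Gap}(P)\le C_R\min\{\beta^2,e^{-c\beta^2p/2}\}$, which is $O((\log p)/p)$ uniformly in $\beta$. Lemma 7(b), with $N=2p\log2$, gives the matching lower bound. ∎
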